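# A Square-Root Barrier for Implicit Regularization in Over-parameterized Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Liang and Fattahi showed that gradient descent with infinitesimal perturbations, run on a smooth reparameterization, can recover a low-dimensional signal to accuracy $\epsilon$ in $\mathrm{polylog}(1/\epsilon)$ iterations. We ask how far a better reparameterization can carry this result. For every analytic family of signals spanning $\mathbb R^N$, we prove that each homogeneous reparameterization with a locally Lipschitz Hessian needs at least $\sqrt{2N}-\frac12$ measurements, however many parameters it has. For rank-one tensors of fixed order $k$ in dimension $n$, the threshold is $\Theta(n^{\lceil k/2\rceil})$, so flattening the tensor into a matrix is optimal. Below the threshold, the algorithm needs $\epsilon^{-\Omega(1)}$ iterations once the least-squares loss is multiplied by a random weight arbitrarily close to $1$. For tensors, a weak-signal version of the bound holds without homogeneity.

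## 1 Introduction

Gradient descent (GD) often finds a structured solution of an underdetermined problem although the objective contains no penalty. The structure comes from the parameterization. To recover $\theta^\star\in\mathbb R^N$ from $m$ measurements $y=A\theta^\star$, one picks a map $\varphi:\mathbb R^d\to\mathbb R^N$ and minimizes

$$f(x)=L(\varphi(x)),\qquad L(\theta)=\tfrac12\|A\theta-y\|^2. \tag{1}$$

The map $u\odot v$ favors sparse vectors, and $XX^\top$ favors matrices of low rank.

Ma, Liang and Fattahi [1] give a general explanation. Their *infinitesimally perturbed gradient descent* (IPGD) stays near a low-dimensional *implicit region* $\mathcal M\subseteq\mathbb R^d$ that is closed under GD updates. Under a Lipschitz Hessian and further conditions on $\mathcal M$, its variant IPGD+ reaches accuracy $\epsilon$ in $\mathrm{polylog}(1/\epsilon)$ iterations [1, Theorem 4]. They verify these conditions for matrix sensing [1, Theorem 5]. Two natural next cases are the following.

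- **Low-rank tensors.** Here $\theta^\star=\sum_{i\le r}u_{i,1}\otimes\cdots\otimes u_{i,k}$ with $u_{i,l}\in\mathbb R^n$. There are at most $rkn$ degrees of freedom, and $N=n^k$. This is one of the motivating problems of [1].
- **Exponential signals.** Here $\theta^\star=a(1,u,\dots,u^{N-1})$, with two degrees of freedom.

### 1.1 Our Goal

The usual parameterization of tensors of order $k\ge3$ has a degenerate saddle at the origin, which small perturbations leave slowly. However, the framework of [1] does not prescribe $\varphi$, and it puts no limit on $d$.

> *Over all smooth reparameterizations, how small can the implicit region be, and how few measurements allow IPGD to converge at a near-linear rate?*

### 1.2 Major Challenges

Counting parameters gives no bound, because $d$ is arbitrary. The generic rank of the Jacobian $D\varphi$ does not help either, since it equals $N$ for a fully over-parameterized map. Implicit regularization takes place where this rank drops, so we have to understand that singular locus.

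A large Jacobian rank at the solution also does not, by itself, stop GD. The trajectory might still select the correct interpolant, after passing through saddles that we cannot describe for a general $\varphi$.

### 1.3 Overview of Our Contributions

**A square-root law.** A quadratic map sends its points of Jacobian rank at most $m$ into finitely many subspaces of dimension at most $m(m+1)/2$ (Theorem 1). Sparse recovery realizes the finite union, and $XX^\top$ attains the dimension bound.

**Large implicit regions.** For an analytic family, the image of the implicit region therefore has dimension at least $\sqrt{2N}-\frac12$. For tensors, a second argument gives $2^{1-k}n^{\lceil k/2\rceil}$ (Theorem 2 and Proposition 1).

**Lower bounds for the algorithm.** With fewer measurements, near-linear convergence fails for a slightly weighted loss (Theorem 3). This assumes nothing about implicit regions or deviation rates. Theorem 4 treats non-homogeneous maps.

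**Sharpness.** Matricization attains these bounds up to constants for rank-one tensors and for exponential signals, with the same weighted loss (Theorem 5). At high rank, matricization is no longer the smallest quadratic model (Proposition 4).

### 1.4 Related Work

**Tensor recovery.** Mu et al. [2] prove that $O(n^{\lceil k/2\rceil})$ measurements suffice at bounded rank after a balanced matricization. Their lower bound concerns sums of nuclear norms. Spectral initialization allows recovery from $\tilde O(n^{3/2})$ measurements when $k=3$ [3], and low-degree arguments suggest that $n^{k/2}$ is the computational threshold [4]. Our bound is unconditional within its class of algorithms, and for odd $k$ it exceeds that threshold by $\sqrt n$. Levin, Kileel and Boumal [5] show that the standard multilinear tensor formats can create spurious second-order stationary points.

**Jacobian rank.** Zhang et al. [6] use the smallest Jacobian rank over the preimages of a target as an optimistic sample size. They justify it by linearization and compute it for specific models. We bound this quantity over all quadratic maps and derive a consequence for the nonlinear dynamics. Our two-trajectory argument adapts the coupling of Jin et al. [7], which [1] also uses. We couple two losses, whereas they couple two initial points.

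**Quadratic maps.** When the Jacobian has rank at most $m$ *everywhere*, the bound $m(m+1)/2$ is known; see de Bondt and Sun [8]. Related bounds are Vaughan-Lee's theorem on breadth [9] and Zak's bound for secant-defective varieties [10]. Theorem 1 treats the low-rank locus of an arbitrary quadratic map. Raz's elusive functions [11] concern the number $d$ of parameters, and power series methods for them appear in [12]. Our bounds on the Jacobian rank imply the same bounds on $d$.

### 1.5 Notations

We use the Euclidean norm for vectors and the operator norm for linear maps. The closed ball of radius $R$ about the origin is $\mathbb B(R)$. The $j$-th largest singular value of $J$ is $s_j(J)$, which is zero if $j>\operatorname{rank}J$. A *quadratic map* is a map $x\mapsto B(x,x)$ with $B$ symmetric and bilinear. The positive constants $c,C$ may change from line to line.

## 2 Main Results

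Call $\varphi$ *smooth* if it is $C^2$, its second derivative is locally Lipschitz, and $\varphi(0)=0$. Call it *homogeneous* if $\varphi(tx)=t^h\varphi(x)$ for some $h>0$ and all $t>0$. The maps used for sparse and low-rank recovery in [1] have both properties.

Comparing $t^h\varphi(x)$ with the Taylor expansion of $\varphi(tx)$ up to $O(t^3)$ shows that a nonzero smooth homogeneous map is linear, is quadratic, or has degree $h\ge3$. A linear map has constant Jacobian rank. If $h\ge3$, the origin is a second-order stationary point (SOSP) for every loss. The main case is therefore the quadratic one.

**Definition 1.** A *family* is a real-analytic map $\theta:\mathbb R^p\to\mathbb R^N$ whose image spans $\mathbb R^N$. The *tensor family* is $\theta(u)=\sum_{i\le r}u_{i,1}\otimes\cdots\otimes u_{i,k}$, for any $r\ge1$ and $n,k\ge2$. An integer $m\ge1$ is *subcritical* if $m(m+1)<2N$, or if $\theta$ is the tensor family and

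$$m<2^{1-k}n^{\lceil k/2\rceil}. \tag{2}$$

### 2.1 Size of the Implicit Region

**Theorem 1 (Square-root law).** *Let $\varphi:\mathbb R^d\to\mathbb R^N$ be quadratic. Then $\varphi(\{x:\operatorname{rank}D\varphi(x)\le m\})$ is contained in a finite union of linear subspaces, each of dimension at most $m(m+1)/2$.*

The bound is attained. The Jacobian of $XX^\top$ has rank $n$ at every $X\in\mathbb R^{n\times r'}$ of rank one, and the images of these points span a space of dimension $n(n+1)/2$.

**Theorem 2 (Jacobian rank).** *Let $\varphi$ be quadratic, and let $m$ be subcritical for a family $\theta$. For almost every $u$, every $x$ with $\varphi(x)=\theta(u)$ satisfies $\operatorname{rank}D\varphi(x)>m$.*

To connect this with [1], let $\mathcal X_{\mathcal M}$ be the set of SOSPs of $f$ in $\mathcal M$. The regularity property assumed in [1, Theorem 4] implies, for some $\alpha>0$, that

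$$\|\nabla f(x)\|\ge\tfrac\alpha2\operatorname{dist}(x,\mathcal X_{\mathcal M})\quad\text{for all }x\in\mathcal M\text{ near }\mathcal X_{\mathcal M}. \tag{3}$$

Say that $\mathcal M$ is *closed for all losses at* $x^\star$ if $x^\star+D\varphi(x^\star)^\top g\in\mathcal M$ for all sufficiently small $g$. The closed regions in [1, Examples 1 and 2] have this property. So does the region used there for matrix sensing, at each true solution.

**Proposition 1.** *Let $\theta^\star=\theta(u)$ satisfy the conclusion of Theorem 2, and let $\mathcal M$ be closed for all losses at some $x^\star$ with $\varphi(x^\star)=\theta^\star$. Then $\varphi(\mathcal M)$ contains a submanifold of dimension greater than $m$. Moreover, for every $A\in\mathbb R^{m\times N}$, the objective (1) cannot satisfy both (3) and $\varphi(\mathcal X_{\mathcal M})=\{\theta^\star\}$.*

### 2.2 Failure of Near-Linear Convergence

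Proposition 1 rules out the hypotheses of the convergence theorem. We now bound the performance of the algorithm itself.

**The loss.** Fix a $C^\infty$ function $\chi:\mathbb R^m\to[0,1]$ with $\chi(v)=1$ for $\|v\|\le\frac12$ and $\chi(v)=0$ for $\|v\|\ge1$. Draw independent $\omega_{\ell,j}$ uniformly from the complex unit disc, and put

$$L(\theta)=\tfrac12W(\theta)\|A\theta-y\|^2,\qquad W(\theta)=1+\nu\sum_{\ell\ge1}16^{-\ell}\chi\big(2^\ell(A\theta-y)\big)\sum_{j=1}^N\operatorname{Im}\big(\omega_{\ell,j}\mathrm e^{\mathrm i\theta_j}\big). \tag{4}$$

The $\ell$-th summand has $C^3$ norm $O(2^{-\ell})$, so $\|W-1\|_{C^3}=O(\nu)$. Fix any $\nu>0$ small enough that this norm is at most $\frac12$ for all $\omega$. The loss (4) uses the same data as (1) and has the same global minimizers. From now on, except in Proposition 1, $f=L\circ\varphi$ refers to (4).

**The algorithm.** A *$\gamma$-perturbed run* is a sequence

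$$z_0=0,\qquad x_t=z_t+\xi_t,\qquad z_{t+1}=x_t-\eta\nabla f(x_t),\qquad\|\xi_t\|\le\gamma.$$

The perturbation $\xi_t$ may depend measurably on internal randomness and on the values and gradients of $f$ at $z_0,x_0,\dots,x_{t-1},z_t$.

The step at $x$ is *safe* if $\|\nabla^2f\|\le1/(10\eta)$ on the segment from $x$ to $x-10\eta\nabla f(x)$. This is a local form of the stepsize rule in [1, Theorem 4]. Let $\mathcal S(\epsilon,T,R)$ be the event that, for some $t\le T$,

$$\|\varphi(x_t)-\theta^\star\|\le\epsilon,\qquad x_0,\dots,x_t\in\mathbb B(R),\qquad\text{and the steps at }x_0,\dots,x_{t-1}\text{ are safe}.$$

**Theorem 3 (Homogeneous maps).** *Let $\varphi$ be smooth and homogeneous, and let $m$ be subcritical for a family $\theta$. For almost every $u$, the following holds with $\theta^\star=\theta(u)$. For every $A\in\mathbb R^{m\times N}$ and $R<\infty$, there is a constant $C$ such that every $\gamma$-perturbed run satisfies*

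$$\mathbb P\big(\mathcal S(\epsilon,T,R)\big)\le CK^{52}(\epsilon+\gamma),\qquad K=\max\{T,\eta,1/\eta\}.$$

*The probability is over $W$ and the run. The constant does not depend on $\epsilon,\gamma,\eta,T$ or the perturbation rule.*

IPGD+ discards its last perturbation before its final GD phase. Its output thus lies on one of $T+1$ runs, namely those that keep only the first $j\le T$ perturbations. A union bound gives the same statement for IPGD+, with $K^{53}$ in place of $K^{52}$.

For fixed $\eta$ and $\gamma=O(\epsilon)$, as in [1], success with constant probability therefore requires $T=\epsilon^{-\Omega(1)}$. A single weight suffices to show this: for any tuning with $T=\mathrm{polylog}(1/\epsilon)$, the bound is summable over $\epsilon=2^{-j}$, so for almost every $W$ the success probability tends to zero along this sequence.

We have not optimized the exponent. Since $C$ depends on $\varphi$, the theorem concerns the rate as $\epsilon\to0$ for a fixed model.

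### 2.3 Beyond Homogeneity

For a rank-one matrix of norm $\sigma$, the guarantee of [1, Theorem 5] holds with one map $\varphi$ for all $\sigma$, and $\eta T$ is $\sigma^{-1}$ up to logarithms. No smooth map gives such a guarantee for tensors under (2).

**Theorem 4 (Arbitrary smooth maps).** *Let $\varphi$ be smooth, let $\theta$ be the tensor family, and let $m\ge1$ satisfy (2). For almost every $u$ and every $A\in\mathbb R^{m\times N}$, there are $c,C>0$ with the following property. If $\theta^\star=\sigma\theta(u)$, $0<\sigma\le c$ and $\eta T\le c\,\sigma^{-4/3}$, then every $\gamma$-perturbed run satisfies*

$$\mathbb P\big(\mathcal S(\epsilon,T,\infty)\big)\le CK^{52}(\epsilon+\gamma),\qquad K=\max\{T,\eta,1/\eta,1/\sigma\}.$$

For example, take $\eta\asymp1/\sigma$, $\epsilon=\gamma=\sigma^{60}$ and $T=\mathrm{polylog}(1/\epsilon)$. The success probability then tends to zero with $\sigma$.

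Section 3 proves the results of Section 2.1, and Section 4 proves Theorems 3 and 4. Section 5 gives the matching upper bound.

## 3 Establishing the Size of the Implicit Region

**Proof of Theorem 1.** Write $\varphi(x)=B(x,x)$, so that $D\varphi(x)=2B(x,\cdot)$. The locus $\{\operatorname{rank}D\varphi\le m\}$ is a real algebraic set and has finitely many irreducible components. It suffices to treat one component $Y$ on which $\varphi$ is not identically zero. Put

$$V=\operatorname{span}Y,\qquad T_x=B(x,V),\qquad s=\max_{x\in Y}\dim T_x\le m.$$

Call $(v_1,\dots,v_s)\in Y^s$ a *frame at* $x\in Y$ if $B(x,v_1),\dots,B(x,v_s)$ are linearly independent. In that case they form a basis of $T_x$.

Fix $i\le s$. The tuples that are frames at their own $i$-th entry form a Zariski-open subset of $Y^s$. To see that it is nonempty, use irreducibility to choose $v_i\in Y$ with $\dim T_{v_i}=s$ and $B(v_i,v_i)\ne0$. Since $Y$ spans $V$, we can extend $B(v_i,v_i)$ to a basis of $T_{v_i}$ by vectors $B(v_i,v_j)$ with $v_j\in Y$.

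The product $Y^s$ is irreducible, so these $s$ open sets intersect. Fix a tuple in the intersection, and let

$$E=\operatorname{span}\{B(v_i,v_j):i\le j\},\qquad\dim E\le s(s+1)/2.$$

Then $T_{v_i}\subseteq E$ for all $i$. The tuple is a frame at every $x$ in a nonempty Zariski-open subset of $Y$. For such $x$, the symmetry of $B$ gives

$$\varphi(x)\in T_x=\operatorname{span}\{B(v_i,x):i\le s\}\subseteq T_{v_1}+\dots+T_{v_s}\subseteq E.$$

This subset is Zariski-dense in $Y$, so $\varphi(Y)\subseteq E$. ∎

For tensors of odd order, Theorem 1 gives only $n^{k/2}$. The stronger bound comes from the product rule: when $k$ derivatives fall on two factors, one factor receives at most $\lfloor k/2\rfloor$ of them. We prove a stable version, because Theorem 4 needs it.

**Proposition 2.** *Let $P(x)=Jx+B(x,x)$ be a polynomial map of degree at most two into $\mathbb R^{n^k}$. Let $\theta$ be the tensor family, and let $m\ge1$ satisfy (2). For almost every $u$ there is $\kappa>0$ such that, for all $x$ and all $\sigma>0$,*

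$$\|P(x)-\sigma\theta(u)\|\le\kappa\sigma\quad\Longrightarrow\quad\|x\|\,s_{m+1}(DP(x))\ge\kappa\sigma.$$

We use standard facts about semialgebraic sets [13] and the following form of the Puiseux theorem with parameters.

**Lemma 1 ([13, 14]).** *Let $U$ be an open ball, and let finitely many semialgebraic functions $F:U\times(0,1)\to\mathbb R$ be given. There are a ball $U'\subseteq U$, an integer $q\ge1$ and $t_0>0$ such that, on $U'\times(0,t_0)$, each $F(u,t^q)$ is either identically zero or of the form $t^aG(u,t)$. Here $a\in\mathbb Z$, and $G$ is analytic and nowhere zero on $U'\times(-t_0,t_0)$.*

Indeed, cell decomposition makes the functions analytic on a smaller product set. The Puiseux theorem with parameters then gives the expansion, and one shrinks the ball to avoid the zeros of the leading coefficients. We call $a$ the *order* of $F$, and give the zero function order $+\infty$. At a fixed point of $U'$, all $u$-derivatives of a function of order $a$ are $O(t^a)$.

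**Proof of Proposition 2.** The set of $u$ for which the claim fails is semialgebraic. Suppose it has positive measure, so that it contains a ball $U$. Semialgebraic choice gives functions $\sigma>0$, $x$ and $E$ of $(u,t)\in U\times(0,1)$, where $E\in\mathbb R^{N\times m}$ has orthonormal columns, such that

$$\|P(x)-\sigma\theta(u)\|\le t\sigma,\qquad\|x\|\,\|Z\|\le t\sigma,\qquad Z:=(I-EE^\top)DP(x).$$

Apply Lemma 1 to $\sigma$ and to the entries of $x$, $E$, $Z$ and $P(x)-\sigma\theta$, and replace $t$ by $t^q$. Write $\sigma=t^ag(u,t)$. Each entry of $P(x)-\sigma\theta$ has order at least $a+1$. The orders of any entry of $Z$ and any entry of $x$ also add up to at least $a+1$. Below, all derivatives are evaluated at a fixed $u_0\in U'$.

An *index* $\alpha$ consists of a support $I\subseteq[k]$ and a coordinate $i_l\in[n]$ for each $l\in I$. The operator $\partial^\alpha$ differentiates once in coordinate $i_l$ of $u_{1,l}$, for each $l\in I$. The indices with $I=[k]$ give $\partial^\alpha\theta=\mathbf e_{i_1}\otimes\cdots\otimes\mathbf e_{i_k}$, and these form a basis of $\mathbb R^N$.

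Let $\mathcal F$ consist of the subsets of $[k]$ of size less than $k/2$, together with those of size $k/2$ that contain $1$. It has $2^{k-1}$ members and is closed under taking subsets. Let $V_t$ be the span of the columns of all $\partial^\beta E$ with $\beta$ supported on a member of $\mathcal F$. Since $\emptyset\in\mathcal F$,

$$\dim V_t\le m\sum_{S\in\mathcal F}n^{|S|}\le m\,2^{k-1}n^{\lfloor k/2\rfloor}-1<N-1. \tag{5}$$

Let $\alpha$ have support $I\ne\emptyset$. Since $DP(x)=J+2B(x,\cdot)$, the product rule gives

$$\partial^\alpha[P(x)]=\sum_{\{S,\,I\setminus S\}}\partial^{\alpha|S}[DP(x)]\;\partial^{\alpha|I\setminus S}x.$$

The sum runs over unordered pairs. In each pair we choose $S\in\mathcal F$, taking $S=\emptyset$ in the pair $\{\emptyset,I\}$.

Substitute $DP(x)=E\,(E^\top DP(x))+Z$. By the product rule again, the first part contributes vectors in $V_t$. The second part contributes $O(t^{a+1})$. Dividing by $t^a$, we obtain

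$$\operatorname{dist}\big(\partial^\alpha[g(\cdot,t)\theta],\,V_t\big)=O(t).$$

Let $t\to0$, and put $g_0=g(\cdot,0)$. By (5) and the lower semicontinuity of rank, the vectors $\partial^\alpha[g_0\theta]$ with $I\neq\emptyset$ span a space of dimension less than $N-1$. Adding $g_0\theta$ still gives a proper subspace of $\mathbb R^N$. However, the product rule for $\theta=g_0^{-1}\cdot g_0\theta$ puts every $\partial^\alpha\theta$ in this subspace, a contradiction. ∎

**Proof of Theorem 2.** Under (2), apply Proposition 2 with $P=\varphi$ and $\sigma=1$. If $m(m+1)<2N$, the subspaces in Theorem 1 are proper. Since $\theta$ is analytic and its image spans $\mathbb R^N$, each of them has a null preimage under $\theta$. ∎

**Proof of Proposition 1.** Let $J=D\varphi(x^\star)$. The region $\mathcal M$ contains a neighborhood of $x^\star$ in $x^\star+\operatorname{range}J^\top$. The restriction of $\varphi$ to this affine space is an immersion at $x^\star$, and $\operatorname{rank}J>m$. This proves the first claim.

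For the second, choose a unit vector $\zeta\in\operatorname{range}J^\top$ with $AJ\zeta=0$, and let $x=x^\star+s\zeta\in\mathcal M$ for small $s>0$. Then $A\varphi(x)-y=O(s^2)$, so $\nabla f(x)=O(s^2)$. Since $J\zeta\ne0$, we also have $\|\varphi(x)-\theta^\star\|\ge cs$. If $\varphi(\mathcal X_{\mathcal M})=\{\theta^\star\}$, this gives $\operatorname{dist}(x,\mathcal X_{\mathcal M})\ge cs$. As $x^\star\in\mathcal X_{\mathcal M}$, inequality (3) fails for small $s$. ∎

## 4 Establishing the Failure of Near-Linear Convergence

We first record what a safe step does. Taylor's theorem at $x-10\eta\nabla f(x)$, together with $f\ge0$, gives $\eta\|\nabla f(x)\|^2\le f(x)/5$. Taylor's theorem at $x-\eta\nabla f(x)$ then gives

$$\tfrac34f(x)\le f(x-\eta\nabla f(x))\le f(x)-\tfrac\eta2\|\nabla f(x)\|^2. \tag{6}$$

Both theorems rest on the next proposition.

**Proposition 3 (Large rank prevents fast recovery).** *Let $\varphi$ be smooth and $K\ge\max\{T,\eta,1/\eta,1/\|\theta^\star\|\}$. Suppose that*

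$$x\in\mathbb B(R),\quad\|\varphi(x)-\theta^\star\|\le1/K\quad\Longrightarrow\quad s_{m+1}(D\varphi(x))\ge1/K. \tag{7}$$

*Then $\mathbb P(\mathcal S(\epsilon,T,R))\le CK^{52}(\epsilon+\gamma)$ for every $\gamma$-perturbed run. The constant depends only on $\varphi,A,\chi,\nu$ and on upper bounds for $R$ and $\|\theta^\star\|$.*

We deduce the theorems first. In both proofs we may assume that $K^{52}(\epsilon+\gamma)$ is below a small constant, since the claim is otherwise trivial. Also, $\theta(u)\ne0$ for almost every $u$.

**Proof of Theorem 3.** Suppose first that $h\ge3$. Then $\|\nabla f(x)\|\le C\|x\|^2$ on $\mathbb B(1)$. As long as $\|x_t\|\le4K\gamma$, the GD step has length at most $CK^3\gamma^2\le\gamma$. By induction, $\|x_t\|\le2(t+1)\gamma\le4K\gamma$ for all $t\le T$. Thus $\varphi(x_t)$ stays near zero, and the event is empty.

Now let $\varphi$ be linear or quadratic. For almost every $u$, the Jacobian has rank greater than $m$ at every preimage of $\theta^\star$. For quadratic maps, this is Theorem 2. A linear map either has rank $N>m$ or misses $\theta(u)$ for almost every $u$. The continuous function $\|\varphi(x)-\theta^\star\|+s_{m+1}(D\varphi(x))$ therefore has a positive minimum on $\mathbb B(R)$. Hence Proposition 3 applies with a constant multiple of $K$. ∎

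**Proof of Theorem 4.** Let $P$ be the second-order Taylor polynomial of $\varphi$ at zero, and take $\kappa$ from Proposition 2. On $\mathbb B(1)$ we have

$$\|\varphi(x)-P(x)\|\le C\|x\|^3,\qquad\|D\varphi(x)-DP(x)\|\le C\|x\|^2.$$

Choose $R=c_1\sigma^{1/3}\le\frac12$ with $CR^3\le\kappa\sigma/2$. If $x\in\mathbb B(R)$ and $\|\varphi(x)-\theta^\star\|\le\kappa\sigma/2$, Proposition 2 yields

$$s_{m+1}(D\varphi(x))\ge\|x\|\,s_{m+1}(D\varphi(x))\ge\kappa\sigma-C\|x\|^3\ge\kappa\sigma/2.$$

So Proposition 3 applies to this $R$, with a constant multiple of $K$.

It remains to show that safe steps cannot leave $\mathbb B(R)$ by time $T$. We have $(T+1)\gamma\le\sigma$ and $\sqrt{f(0)}\le C\sigma$, and $\sqrt f$ is $C$-Lipschitz on $\mathbb B(1)$. In particular $x_0\in\mathbb B(R)$.

Suppose that $x_0,\dots,x_s\in\mathbb B(R)$, that their steps are safe, and that $s<T$. By (6), we have $\sqrt{f(x_i)}\le C\sigma$ and $f(x_i)-f(z_i)\le C\sigma\gamma$ for $i\le s$. Summing (6) gives $\eta\sum_{i\le s}\|\nabla f(x_i)\|^2\le C\sigma^2$. By Cauchy–Schwarz,

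$$\|x_{s+1}\|\le C\sigma\sqrt{\eta T}+\sigma\le R,$$

provided the constant $c$ in the theorem is small enough. Hence $\mathcal S(\epsilon,T,\infty)=\mathcal S(\epsilon,T,R)$. ∎

The idea behind Proposition 3 is that one layer of $W$ is invisible until the residual is small. From then on, the layer pushes the iterate in a direction that the measurements cannot see, and a short run has no time to undo the displacement.

**Proof of Proposition 3.** Put $\mu=\epsilon+\gamma$, $e(x)=\varphi(x)-\theta^\star$ and $r(x)=\|Ae(x)\|$. Choose $\ell$ so that

$$\varrho:=2^{-\ell}\in\big(\tfrac12c_0K^{-8},\,c_0K^{-8}\big],$$

where $c_0$ is a sufficiently small constant. Until the last display, the constants $C$ do not depend on $c_0$. We may assume that $K\mu\le\varrho^2$, since the claim is otherwise trivial.

Write $\omega_{\ell,j}\mathrm e^{\mathrm i\theta^\star_j}=a_j+\mathrm ib_j$. The pairs $(a_j,b_j)$ are independent and uniform on the disc. The $\ell$-th layer of $W$ equals

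$$\nu\varrho^4\chi(Ae/\varrho)\sum_j(a_j\sin e_j+b_j\cos e_j).$$

Condition on the internal randomness and on all other layers. Fix $t\le T$, and let $\mathcal S_t$ be the event that the conditions defining $\mathcal S$ hold at time $t$.

*Step 1: The entry point does not depend on the layer.* Let $\tau$ be the first $s$ with $\min\{r(z_s),r(x_s)\}<\varrho$. The layer affects neither $f$ nor $\nabla f$ where $r\ge\varrho$. By induction along the run, $\tau$ and $z:=z_\tau$ do not depend on $(a,b)$. We may assume that $\mathcal S_t$ holds for some $(a,b)$, and then $\tau\le t$.

*Step 2: A successful run stays near the entry point.* The function $\sqrt f$ is $C$-Lipschitz on $\mathbb B(R+1)$. On $\mathcal S_t$, inequality (6) therefore gives $r(x_s)\le C\varrho$, and hence $\|\nabla f(x_s)\|\le C\varrho$, for $\tau\le s\le t$. These iterates lie in a ball $\mathcal B$ of radius $CK^2\varrho$ about $z$. Since $\|e(x_t)\|\le\epsilon$,

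$$\|e(x)\|\le CK^2\varrho<1/K\qquad\text{for all }x\in\mathcal B. \tag{8}$$

In particular $z\ne0$, so $\tau\ge1$.

Since $\frac12\le W\le\frac32$, the lower bound in (6) shows that a safe step has $r(z_{s+1})\ge r(x_s)/2$. Let $s_*$ be the first $s\ge\tau$ with $r(x_s)\le\varrho/2$. Then $r(x_{s_*-1})>\varrho/2$, so

$$\varrho/8\le r(x_{s_*})\le\varrho/2,\qquad\tau\le s_*<t. \tag{9}$$

*Step 3: An unobserved direction.* Let $J=D\varphi(z)$. Applying (7) at $x_\tau$ gives $s_{m+1}(J)\ge1/K-C\gamma\ge1/(2K)$. The span of the top $m+1$ right singular vectors of $J$ contains a unit vector $\zeta$ with $AJ\zeta=0$. It satisfies

$$\zeta=J^\top\lambda\ \text{ for some }\|\lambda\|\le2K,\qquad w:=J\zeta,\qquad\|w\|\ge1/(2K).$$

Choose $j$ with $|w_j|\ge1/(2K\sqrt N)$. These choices depend only on $z$.

*Step 4: Coupling.* Take two values of the layer for which $\mathcal S_t$ holds and which differ only in $a_j$. Denote the second by primes. The objectives satisfy $f'-f=\Delta\cdot g\circ e$, where

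$$\Delta=\nu\varrho^4(a_j'-a_j),\qquad g(e)=\tfrac12\chi(Ae/\varrho)\|Ae\|^2\sin e_j.$$

By (8), $\|\nabla g(e(x))\|\le CK^2\varrho^2$ on $\mathcal B$. Since $Aw=0$ and $D\varphi=J+O(K^2\varrho)$ on $\mathcal B$,

$$\langle\zeta,\nabla(g\circ e)(x)\rangle=\tfrac12\chi(Ae/\varrho)\,r(x)^2\cos(e_j)\,w_j+O(K^4\varrho^3). \tag{10}$$

On $\mathcal B$, the main term is zero or has the sign of $w_j$. By (9), its magnitude at $x_{s_*}$ is at least $\varrho^2/(CK)$.

Next, $\nabla L=O(\|e\|)$ and $\nabla^2L=W(\theta^\star)A^\top A+O(\|e\|)$, and $W(\theta^\star)$ does not depend on $a_j$. Hence, on $\mathcal B$,

$$\nabla^2f'=H+O(K^2\varrho),\qquad H:=W(\theta^\star)J^\top A^\top AJ.$$

We have $H\succeq0$ and $H\zeta=0$. The step at $x'_\tau$ is safe, so $\eta\|H\|\le\frac1{10}+CK^3\varrho\le1$. Therefore $\|I-\eta H\|\le1$.

The difference $\delta_s=x'_s-x_s$ satisfies $\|\delta_\tau\|\le2\gamma$ and, for $\tau\le s<t$,

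$$\delta_{s+1}=(I-\eta H)\delta_s-\eta\Delta\,\nabla(g\circ e)(x_s)+O\big(K^3\varrho\|\delta_s\|+\gamma\big). \tag{11}$$

Put $\beta=\eta|\Delta|\varrho^2$. Since $t\le K$ and $K^4\varrho\le1$, iterating (11) gives

$$\|\delta_s\|\le C(K^3\beta+K\gamma)\qquad\text{for }\tau\le s\le t.$$

Take the inner product of (11) with $\zeta$, sum over $s$, and use (10). This gives

$$|\langle\zeta,\delta_t\rangle|\ge\frac{\beta}{CK}-CK^7\varrho\,\beta-CK\gamma. \tag{12}$$

On the other hand, both runs succeed, so $\|\varphi(x_t')-\varphi(x_t)\|\le2\epsilon$. Therefore

$$|\langle\zeta,\delta_t\rangle|=|\langle\lambda,J\delta_t\rangle|\le2K\big(2\epsilon+CK^2\varrho\|\delta_t\|\big)\le CK\mu+CK^6\varrho\,\beta. \tag{13}$$

For small $c_0$, inequalities (12) and (13) imply $\beta\le CK^2\mu$. Consequently,

$$|a_j'-a_j|=\frac{\beta}{\eta\nu\varrho^6}\le CK^{51}\mu.$$

Thus, when all other coefficients are fixed, the values of $a_j$ for which $\mathcal S_t$ holds lie in an interval of length $CK^{51}\mu$. By Fubini's theorem, $\mathbb P(\mathcal S_t)\le CK^{51}\mu$. Summing over $t\le T$ completes the proof. ∎

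## 5 Application: Tensor Sensing and Exponential Signals

A rank-one tensor reshapes into a rank-one matrix of size $n^{\lfloor k/2\rfloor}\times n^{\lceil k/2\rceil}$. When $N=n^2$, an exponential signal reshapes into the rank-one matrix $(au^{i+nj})_{0\le i,j<n}$.

For the unweighted loss, recovery of such matrices from small initialization is known, even with over-parameterized factors [15]. We check that the weight in (4) does no harm. Recall that $A$ has the $(\delta,4)$-RIP if $\big|\|AZ\|^2-\|Z\|_F^2\big|\le\delta\|Z\|_F^2$ for all $Z$ of rank at most $4$.

**Theorem 5 (Matching upper bound).** *There are universal constants $\delta,\eta,C>0$ with the following property. Let $\theta^\star=uv^\top\in\mathbb R^{n_1\times n_2}$ with $\|u\|=\|v\|=1$, let $\varphi(a,b)=ab^\top$, and let $A$ have the $(\delta,4)$-RIP. Let $\nu$ be sufficiently small, and fix any realization of $W$. Consider the run with $\xi_0$ uniform on $\mathbb B(\gamma)$ and no later perturbations. With probability tending to $1$ as $\gamma\to0$, the event $\mathcal S\big(\epsilon,C\log\frac1{\epsilon\gamma},2\big)$ holds for all $\epsilon\in(0,1)$.*

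A normalized Gaussian $A$ with $m\ge C(n_1+n_2)$ rows has this RIP with high probability [16]. Together with Theorem 3, this determines the number of measurements needed by the best smooth homogeneous reparameterization:

| Family | Degrees of freedom | Measurements |
|---|---|---|
| Rank-one tensors of fixed order $k$ | $\Theta(n)$ | $\Theta(n^{\lceil k/2\rceil})$ |
| Exponential signals, $N=n^2$ | $2$ | $\Theta(\sqrt N)$ |

**Proof of Theorem 5.** All constants in this proof are universal. Fix a small $\kappa>0$ and put $\delta=\kappa^2$. Write $x=(a,b)$, $\bar x=(u,v)$ and $e=ab^\top-uv^\top$.

By polarization, the RIP gives $\|(A^\top A-I)e\|_{\mathrm{op}}\le\delta\|e\|_F$. For small $\nu$, it follows that on $\mathbb B(3)$,

$$\|\nabla L(ab^\top)-e\|_{\mathrm{op}}\le2\delta\|e\|_F,\qquad\|\nabla f\|\le C,\qquad\|\nabla^2f\|\le C. \tag{14}$$

For small $\eta$, all steps from $\mathbb B(2)$ are therefore safe. Decompose $x=p\bar x+q$ with $q\perp\bar x$.

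*Alignment.* The derivative of the GD map at zero is $I+\eta S$, where $S=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$ and $M=-\nabla L(0)$. By (14), $\|M-uv^\top\|_{\mathrm{op}}\le2\delta$. Hence $I+\eta S$ is positive definite, its top eigenvalue is simple, and a corresponding unit eigenvector is within $O(\delta)$ of $\bar x/\sqrt2$.

Write $\xi_0=\gamma\xi$. For almost every $\xi$, there is $t_0$ such that $(I+\eta S)^{t_0}\xi$ lies in the open cone $\|q\|<\kappa|p|$. As $\gamma\to0$, the vector $x_{t_0}/\gamma$ converges to this point. For small $\gamma$, therefore, $x_{t_0}$ lies in the cone, $\gamma^2\le|p|\le\frac12$, and $t_0\le\log(1/\gamma)$. Since $f$ is even, we may assume $p>0$.

*Growth.* Let $f_0=\frac12\|e\|_F^2$. At $p\bar x$, its gradient is $-p(1-p^2)\bar x$. Its Hessian preserves $\bar x^\perp$ and has eigenvalues $p^2$ and $1-p^2$ there. By (14), $\|\nabla f-\nabla f_0\|\le C\delta\|x\|$. For $0<p\le1$ and $\|q\|\le\kappa p$, one step therefore gives

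$$p_+=p+\eta p(1-p^2)+O(\eta\kappa^2p),\qquad\|q_+\|\le\|q\|+O(\eta\kappa^2p).$$

While $p\le1-\sqrt\kappa$, this implies $(1+\eta\sqrt\kappa/2)p\le p_+\le1+C\kappa^2$ and $\|q_+\|\le\kappa p_+$. After $O(\log(1/\gamma))$ steps, we have $\|x-\bar x\|\le C\sqrt\kappa$.

*Local convergence.* Let $\Pi_a$ and $\Pi_b$ project onto $a^\perp$ and $b^\perp$. Then

$$\|\Pi_ae\Pi_b\|_F=\|\Pi_au\|\,\|\Pi_bv\|=\|\Pi_ae\|_F\,\|e\Pi_b\|_F\le\|e\|_F^2.$$

Hence $\|eb\|^2+\|e^\top a\|^2\ge\frac34\|e\|_F^2$ on a fixed small ball about $\bar x$. On that ball,

$$e_+=e-\eta\big(\nabla L\,bb^\top+aa^\top\nabla L\big)+O(\eta^2\|e\|_F^2).$$

With (14), this gives

$$\|e_+\|_F^2\le\big(1-\tfrac32\eta+C\delta\eta+C\eta^2\big)\|e\|_F^2\le(1-\eta)\|e\|_F^2.$$

Each step has length at most $C\eta\|e\|_F$, so the total further movement is $O(\sqrt\kappa)$. For small $\kappa$, the iterates never leave the ball, and they reach accuracy $\epsilon$ in $O(\log(1/\epsilon))$ further steps. ∎

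Our lower bounds hold at every rank $r$ but do not grow with $r$. Matricization suggests multiplying them by $r$. The next construction shows that this would make Theorem 2 false. Its use of commutation relations is in the spirit of Hrubeš's sum-of-squares formulas [17].

**Proposition 4.** *Let $s=\lceil\sqrt r\rceil$ and $n=\binom{r+s-1}{s}$. There is a quadratic map with at most $2rn+2(\sqrt r+1)n^2$ parameters whose image contains every $n\times n\times n$ tensor of rank at most $r$.*

**Proof.** Let $\mathcal P_s$ be the space of forms of degree $s$ in $t_1,\dots,t_r$, and identify the third copy of $\mathbb R^n$ with $\mathcal P_s$. Given $\theta=\sum_iu_i\otimes v_i\otimes w_i$, put

$$p_b=\sum_jv_{j,b}\,t_jw_j\in\mathcal P_{s+1},\qquad q_{a,j}=\sum_iu_{i,a}\,\partial_iw_j\in\mathcal P_{s-1}.$$

Since $\partial_i(t_jw)-t_j\partial_iw=\delta_{ij}w$, we have

$$\theta_{a,b,\cdot}=\sum_iu_{i,a}\,\partial_ip_b-\sum_jv_{j,b}\,t_jq_{a,j}.$$

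The right side is a quadratic map of $(u,v,p,q)$, regarded as free parameters. Their number is $2rn+n^2\big(\frac{r+s}{s+1}+\frac{rs}{r+s-1}\big)$, and each fraction is at most $\sqrt r+1$. ∎

## 6 Conclusion

A Lipschitz Hessian and a strict saddle at the origin force a homogeneous reparameterization to be quadratic. A quadratic map can reduce an analytic family to about the square root of its ambient dimension, and no further. The matrix sensing result of [1] already sits at this limit. For rank-one tensors, no choice of such a map improves on matricization by more than a factor depending on the order. Three questions remain open.

**The unweighted loss.** Proposition 1 covers $W\equiv1$, but Theorems 3 and 4 use the random weight. We do not know whether the randomness of a Gaussian $A$ can replace it.

**Dependence on the rank.** For generic rank-$r$ tensors of order three and the values of $n$ in Proposition 4, the best Jacobian rank lies between $n^2/4$ and $O(\sqrt r\,n^2)$. We have not closed this gap, nor analyzed GD on that construction.

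**Less smooth maps.** The map $u_1\otimes\cdots\otimes u_k/\|u\|^{k-2}$, a variant of the one in [18], is homogeneous of degree two and has only $kn$ parameters. For $k\ge3$, its first derivative is Lipschitz, but it is not $C^2$ at the origin. Extending the theory of [1] to such maps is one way to reach implicit regions of the true dimension.
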